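# Spiral: No Deterministic Learning-Rate Rule Can Replace Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast gradient descent can be when its learning rate is chosen adaptively, as in Prodigy, DoG or the Polyak step size. We prove a lower bound for every deterministic rule that selects nonnegative step sizes from the values and gradients seen so far. On $L$-smooth convex functions, every such rule has worst-case error $\Omega(LD^2/n^{5/3})$ after $n$ steps, where $D$ is the initial distance to the solution. On strongly convex functions with condition number $\kappa$, it needs $\Omega(\kappa^{3/5}\log(1/\varepsilon))$ steps. Nesterov's method achieves $n^{-2}$ and $\sqrt\kappa$, so the gap is polynomial. It persists even if the rule is told the minimizer. To our knowledge, such separations were known for step sizes fixed in advance, but not for arbitrary adaptive rules. The proof constructs a convex function on which gradient descent behaves as if the Hessian had a complex eigenvalue.

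## 1 Introduction

Much of the work on tuning-free optimization keeps the gradient descent update
$$x_{k+1}=x_k-\eta_k\nabla f(x_k),\qquad \eta_k\ge 0, \tag{1}$$
and looks for a good way to choose $\eta_k$ during the run. For convex Lipschitz functions this loses nothing, because a well-chosen learning rate attains the optimal rate. The missing quantity is $D=\|x_0-x_*\|$, which D-Adaptation [7], DoG [10] and Prodigy [15] estimate online. Mishchenko and Defazio [15] also ask about the limits of such methods. They give a lower bound that applies during the first $\log(D/d_0)$ steps, where $d_0$ is the initial estimate of $D$.

We ask whether choosing the learning rate can still be enough when $f$ is smooth. Momentum then gives the optimal rate $LD^2/n^2$ [17], and several results suggest that (1) might match it:

- Chebyshev step sizes accelerate fully on quadratics [20].
- Random step sizes do so asymptotically on separable functions [2].
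- The silver schedule attains $n^{-\log_2(1+\sqrt2)}\approx n^{-1.27}$ on all smooth convex functions [1].
- Adaptivity has recently been reported to improve on the silver rate [21].

The lower bounds in [12, 19] leave this possibility open. They concern schedules fixed in advance, so the hard function can be fitted to the schedule. An adaptive rule changes its schedule when the function changes. Against all adaptive rules, the best bound we know of is the classical $\Omega(n^{-2})$ of [16], which also holds for methods with momentum.

### Contributions

- We construct the *Spiral oracle*. It keeps the gradient at exactly $30^\circ$ to $x_k-x_*$ under any step sizes, while staying consistent with a convex function of bounded condition number.
- We prove lower bounds of $\Omega(n^{-5/3})$ and $\Omega(\kappa^{3/5}\log(1/\varepsilon))$ for all deterministic learning-rate rules. They hold for the best iterate. The first also covers averaged iterates if the run stays bounded.
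- We show that a last-iterate guarantee valid at all times cannot have an exponent larger than $5/4$.

## 2 Spiral Approach

On a quadratic, a step multiplies the error along an eigenvector by $1-\eta\lambda$. Chebyshev steps are fast because this factor can vanish: the damage done by a long step is repaired by later steps with $\eta\approx1/\lambda$. A complex eigenvalue would prevent the cancellation, but Hessians are symmetric.

A non-quadratic function can imitate a complex eigenvalue. Suppose the gradient at $x_k$ is
$$g_k=x_k+\tfrac1{\sqrt3}\|x_k\|e_k,\qquad e_k\perp x_k,\quad\|e_k\|=1 .$$
A step of size $t$ then multiplies $\|x_k\|$ by
$$\psi(t)=\Bigl|1-t\bigl(1+\tfrac{\mathrm i}{\sqrt3}\bigr)\Bigr|=\sqrt{1-2t+\tfrac43t^2}\ \ge\ \tfrac12 .$$
Under small steps, $\|x_k\|^2$ falls at rate $2\|x_k\|^2$, and the function must fall at rate $\|g_k\|^2=\frac43\|x_k\|^2$. This suggests the function value $\frac23\|x_k\|^2$.

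The difficulty is to choose $e_k$ before $t_k$ is known, in such a way that all answers fit one smooth convex function. Long steps can carry the iterate back toward earlier points, so the trajectory must keep moving into new dimensions. Steps can also be arbitrarily small, so it must do so gradually. Algorithm 1 meets both needs with a guide vector $v_k$, which turns at bounded speed toward a spare direction $w$.

**Algorithm 1: Spiral oracle**

1. **Input:** $\tau>0$ and an orthonormal basis $w_0,\dots,w_{n+2}$ of $\mathbb R^{n+3}$. Let $\bar\beta=\sqrt{3/67}$.
2. Set $x_0=w_0$, $\ v_0=\bar v=-\bar\beta w_0+\sqrt{1-\bar\beta^2}\,w_1$, $\ w=w_2$ and $\phi_0=0$.
3. **For** $k=0,\dots,n$:
   - Let $r_k=\|x_k\|$, $\ u_k=x_k/r_k$, $\ \beta_k=-\langle v_k,u_k\rangle$ and $e_k=(v_k+\beta_ku_k)/\sqrt{1-\beta_k^2}$.
   - **Report** $h_k=\frac23r_k^2$ and $g_k=r_k(u_k+e_k/\sqrt3)$. Stop if $k=n$.
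   - **Receive** $t_k\ge0$. Set $x_{k+1}=x_k-t_kg_k$ and $s_k=t_k/\psi(t_k)$.
   - Let $v(\phi)=\bar v\cos\phi+w\sin\phi$. Let $\phi_k'$ be the smallest $\phi\ge\phi_k$ at which $-\langle v(\phi),u_{k+1}\rangle=\bar\beta$ or $\phi=\phi_k+s_k/\tau$. Set $v_{k+1}=v(\phi_k')$.
   - If $\beta_{k+1}=\bar\beta$, **renew**: set $\bar v=v_{k+1}$ and $\phi_{k+1}=0$, and replace $w$ by the next unused basis vector. Otherwise set $\phi_{k+1}=\phi_k'$.

**Theorem 1.** *There are absolute constants $\tau>0$ and $\Lambda\ge1$ with the following property. For every $n$ and all $t_0,\dots,t_{n-1}\ge0$, there is a $\Lambda$-smooth, $\Lambda^{-1}$-strongly convex function $h$ with minimum $h(0)=0$ such that, for all $k\le n$,*
$$h(x_k)=h_k,\qquad\nabla h(x_k)=g_k,\qquad\|x_k\|=\prod_{i<k}\psi(t_i).$$

We run many copies of the oracle at different curvature scales. A step that helps on some scales hurts on others. The next lemma gives a distribution of scales under which no step helps on average.

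**Lemma 1.** *Let $\mathbb P(X>x)=x^{-3/5}$ for $x\ge1$. Then $\mathbb E\log\psi(tX)\ge\log(1+t)$ for every $t\ge0$.*

A finite condition number forces us to truncate $X$ at some level $K$. This changes the expectation by $O(K^{-3/5})$, which bounds the progress that one step can make.

## 3 Lower Complexity Bounds for Learning-Rate Rules

**Definition 1.** A *learning-rate rule* runs (1), choosing $\eta_k\ge0$ as a deterministic function of $(x_i,f(x_i),\nabla f(x_i))_{i\le k}$. It may also be given the horizon $n$, the smoothness and strong convexity constants, the optimal value $f_*$ and the minimizer $x_*$.

The definition places no limit on memory, computation or the size of the steps. It includes the gradient descent forms of Prodigy and D-Adaptation, DoG, AdGD [13], the Polyak and Barzilai–Borwein [4] step sizes, and every fixed nonnegative schedule.

**Theorem 2.** *Fix a learning-rate rule, $n\ge1$, $K\ge1$ and $L,D>0$. There is an $L$-smooth, $\frac{L}{\Lambda^2K}$-strongly convex function, in dimension at most $(n+3)(1+K^{3/5}\log K)$, with $\|x_0-x_*\|=D$ and*
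$$\|x_k-x_*\|\ \ge\ D\exp\bigl(-6kK^{-3/5}\bigr)\prod_{i<k}\Bigl(1+\frac{L\eta_i}{\Lambda K}\Bigr)\qquad\text{for all }k\le n. \tag{2}$$

**Corollary 1.** *There is an absolute constant $c>0$ such that the following statements hold for every learning-rate rule.*

1. *For $\kappa\ge\Lambda^2$ and $\varepsilon\in(0,1)$, there is a function with condition number at most $\kappa$ on which reaching $\|x_k-x_*\|\le\varepsilon D$ takes at least $c\,\kappa^{3/5}\log(1/\varepsilon)$ steps.*
2. *For every $n$, there is an $L$-smooth convex function with*
$$\min_{k\le n}f(x_k)-f_*\ge\frac{cLD^2}{n^{5/3}}.$$
3. *For every $n$ and $R\ge1$, there is an $L$-smooth convex function on which either $\|x_n-x_*\|>RD$, or every weighted average $\hat x$ of $x_0,\dots,x_n$ has $f(\hat x)-f_*\ge cLD^2/(Rn^{5/3})$.*

Learning-rate-free methods are usually meant to be stopped at any time. This requirement makes the gap larger.

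**Theorem 3.** *Consider a rule that is given $L$ but no other side information. Suppose that, for some constant $A$, it guarantees $f(x_k)-f_*\le ALD^2k^{-q}$ for all $k\ge1$, on all $L$-smooth convex functions that have a minimizer, in all dimensions. Then $q\le5/4$.*

These results do not cover line searches that evaluate trial points, negative or per-coordinate step sizes, or guarantees in expectation for randomized rules. We do not claim that the exponents are tight, and we have not optimized $\Lambda$.

## 4 Related Work

Parameter-free methods for Lipschitz objectives [5, 7, 10, 15] compete with the best tuned learning rate. The lower bounds of Carmon and Hinder [6] measure the cost of unknown parameters under noise. Our bounds hold with exact gradients and known parameters, so they measure the cost of the update (1) itself.

Altschuler and Parrilo [1] and Grimmer, Shu and Wang [9] showed that occasional long steps improve the exponent of gradient descent. The closest lower bounds are those of Ma and Chen [12] and Ye and Liu [19], which separate predetermined schedules from Nesterov's method. We claim no improvement for that class. Our contribution is a separation that survives arbitrary deterministic adaptivity. The proof of Theorem 3 uses an overshoot argument of the kind that Kornowski and Shamir [11] gave for fixed schedules.

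Resisting oracles go back to Nemirovski and Yudin [16], and we check the consistency of ours with the interpolation theorem of Taylor, Hendrickx and Glineur [18]. Averaging $\log|1-\eta\lambda|$ over a spectrum is a standard use of potential theory [2, 8]. Complex spectra are known to limit acceleration in games [3], and gradient flows of convex and quasi-convex functions are known to admit spirals [14]. The new step here is to realize a complex eigenvalue on a smooth convex function, online and for arbitrary nonnegative step sizes.

## 5 Conclusion

No deterministic rule for a scalar learning rate, based on the values and gradients at its iterates, gives gradient descent the worst-case rate of momentum. The best achievable exponent lies between $\log_2(1+\sqrt2)$ and $5/3$. Finding it, and extending the separation to randomized rules and line searches, remain open.

## A Analysis of the Spiral Oracle

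Throughout this appendix, $\tau$ is a sufficiently small absolute constant. The constants in $O(\cdot)$ do not depend on $\tau$, $n$ or the steps. A step $t_k=0$ repeats the previous answer, so we ignore such steps.

### A.1 Useful propositions

For triples $(x_i,g_i,h_i)$, write $\Delta_{i,j}=h_i-h_j-\langle g_j,x_i-x_j\rangle$.

**Proposition 1** ([18]). *A finite set of triples is interpolated by an $\ell$-smooth convex function if and only if $\Delta_{i,j}\ge\frac1{2\ell}\|g_i-g_j\|^2$ for all $i,j$.*

**Proposition 2.** *Let $0<\delta\le1$. If $\Delta_{i,j}\ge\delta(\|x_i-x_j\|^2+\|g_i-g_j\|^2)$ for all $i,j$, then the triples are interpolated by a $\delta$-strongly convex, $(3/\delta)$-smooth function.*

*Proof.* Subtract $\frac\delta2\|x\|^2$ from the data. The new gaps are at least
$$\tfrac\delta2\|x_i-x_j\|^2+\delta\|g_i-g_j\|^2\ge\tfrac\delta4\|g_i-g_j-\delta(x_i-x_j)\|^2 .$$
Apply Proposition 1 with $\ell=2/\delta$ and add the quadratic back. ∎

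We next record three identities for Algorithm 1. Let
$$c_k=\frac{1-t_k}{\psi(t_k)},\quad b_k=\frac1{\sqrt{3(1-\beta_k^2)}},\quad a_k=1+b_k\beta_k,\quad m_k=\frac{\sqrt{1-\beta_k^2}}{\sqrt3\,\beta_k}-1 .$$
At $\beta_k=\bar\beta$ we have $a_k=9/8$ and $m_k=5/3$. Substitution gives $r_{k+1}=\psi(t_k)r_k$ and
$$u_{k+1}=c_ku_k-\tfrac{s_k}{\sqrt3}e_k,\qquad c_k^2+\tfrac{s_k^2}3=1, \tag{3}$$
$$g_k=a_kx_k+b_kr_kv_k, \tag{4}$$
$$-\langle v_k,u_{k+1}\rangle=\beta_k\,\frac{1+m_kt_k}{\psi(t_k)}. \tag{5}$$
Put $S_{k,l}=\sum_{k\le i<l}s_i$. By (3), $s_k\le\sqrt3$. If $s_k\le1/3$, then $t_k<1/2$, so $c_k>0$ and
$$\|u_{k+1}-u_k\|\le0.581\,s_k. \tag{6}$$

### A.2 The guide vector

An *epoch* starts at index $0$ and at each index produced by a renewal. For step $k$, write
$$-\langle v(\phi),u_{k+1}\rangle=B_1\cos\phi+B_2\sin\phi,\qquad B_1=-\langle\bar v,u_{k+1}\rangle,\quad B_2=-\langle w,u_{k+1}\rangle .$$

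**Lemma 2.** *Let $k_0\le k$ be the start of the epoch containing $k$. Then:*

1. $\phi_k=S_{k_0,k}/\tau\le15\tau$ *and* $\bar\beta\le\beta_k\le\bar\beta+15\tau^2$.
2. $\phi_k'<\pi/2$ *and* $0\le B_2\le S_{k_0,k+1}\sin\phi_k$.
3. $1-\cos\phi_k'\le(\frac83+O(\tau))S_{k_0,k+1}$.

*Proof.* We prove parts 1 and 2 by induction. Part 1 is immediate for $k=k_0$. Suppose it holds at $k$, and let $\omega=-\langle w,u_k\rangle$. Then $0\le\omega\le S_{k_0,k}\sin\phi_k$, either because $k=k_0$ or by part 2 for the previous step. By (4),
$$B_2=\frac{1-a_kt_k}{\psi(t_k)}\,\omega+s_kb_k\sin\phi_k=\frac{\omega}{\psi(t_k)}+s_k(b_k\sin\phi_k-a_k\omega).$$
The first expression gives the upper bound on $B_2$, since $1-a_kt_k\le\psi(t_k)$ and $b_k\le1$. The second gives $B_2\ge0$, since $S_{k_0,k}=O(\tau^2)$.

The quantity $-\langle v(\phi),u_{k+1}\rangle$ is at least $\bar\beta$ at $\phi=\phi_k$, by (5) and $\psi(t)\le1+2t/\sqrt3$. At $\phi=\pi/2$ it equals $B_2=O(\tau)<\bar\beta$. Hence $\phi_k'<\pi/2$ and $\beta_{k+1}\ge\bar\beta$.

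If there is no renewal, then $S_{k_0,k+1}=\tau\phi_{k+1}<2\tau$. Comparing $u_{k+1}$ with $u_{k_0}$ through (6) gives
$$\bar\beta\le\beta_{k+1}\le\bar\beta\cos\phi_{k+1}+\tau\phi_{k+1}.$$
Since $1-\cos\phi\ge\phi^2/3$ on $[0,\pi/2]$, we get $\phi_{k+1}\le3\tau/\bar\beta\le15\tau$. This proves part 1 at $k+1$.

For part 3, note that for $k_0\le i\le k$,
$$|\langle\bar v,e_i\rangle|/\sqrt3=\langle v_i,e_i\rangle/\sqrt3+O(\tau)=\tfrac83\bar\beta+O(\tau).$$
With $S=S_{k_0,k+1}$, equation (3) therefore gives $|B_1|\le\bar\beta\,(1+(\frac83+O(\tau))S)$. Combine this with $\bar\beta\le\beta_{k+1}\le B_1\cos\phi_k'+O(\tau S)$. ∎

**Lemma 3.** *If $S=S_{k,l}\le1/3$, then $\langle e_k,e_l\rangle\ge1-3S$ and $\|x_l-x_k\|+\|g_l-g_k\|=O(S/\tau)\,r_k$.*

*Proof.* Split the steps $k,\dots,l-1$ at the renewals. Each new spare vector is orthogonal to all earlier guide vectors. Hence $\langle v_k,v_l\rangle$ is the product of the cosines of the angles turned in the pieces. Lemma 2(3) bounds every piece that begins an epoch.

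Suppose the first piece runs from $k$ to $j$, and put $\theta=S_{k,j}/S_{k_0,j}$. Since $\phi_k=S_{k_0,k}/\tau$ and $\phi_{j-1}'\le S_{k_0,j}/\tau$, its angle is at most $\theta\phi'_{j-1}$. By convexity of $1-\cos$ on $[0,\pi/2]$,
$$1-\cos(\theta\phi_{j-1}')\le\theta(1-\cos\phi'_{j-1})\le(\tfrac83+O(\tau))S_{k,j}.$$
Summing over the pieces gives $\|v_k-v_l\|^2\le(\frac{16}3+O(\tau))S$.

We also have $\|v_k-v_l\|\le S/\tau$ and $\|u_k-u_l\|\le0.581S\le0.336\sqrt S$. Thus $|\beta_k-\beta_l|$ is both $O(S/\tau)$ and $O(\tau^2)$, hence $O(\sqrt{\tau S})$. Normalization is $1/b$-Lipschitz on vectors of norm at least $b$, and $1-\bar\beta^2=64/67$. Therefore
$$\|e_k-e_l\|^2\le\tfrac{67}{64}\Bigl(\tfrac4{\sqrt3}+0.336\,\bar\beta+O(\sqrt\tau)\Bigr)^2S\le(5.94+O(\sqrt\tau))S\le6S .$$
This is the first claim. The second holds because $u$, $v$, $\beta$ and $r/r_k$ each change by $O(S/\tau)$. ∎

### A.3 Correlation with the past

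Call a step *short* if $t\le8/9$, and *long* otherwise. Fix $k$ and rescale so that $r_k=1$.

A *test vector* is a vector $y$ with $\|y\|\le2$ and $\langle y,v_k\rangle\ge0$ that is orthogonal to the spare vector in use at index $k$ and to all later spare vectors. For $j\ge k$, define
$$p_j=\frac{\langle y,x_j\rangle}{r_j^{10/9}},\qquad z_j=\frac{r_j\langle y,v_j\rangle}{8\beta_j\,r_j^{10/9}} .$$
By (4),
$$\langle y,g_j\rangle=r_j^{10/9}\bigl(a_jp_j+8(a_j-1)z_j\bigr). \tag{7}$$

Step $j$ multiplies $\langle y,v_j\rangle$ by $\cos\phi_j'/\cos\phi_j>0$, so $z_j\ge0$ for all $j\ge k$. Since $B_2\ge0$, the function $B_1+B_2\tan\phi$ is nondecreasing. Hence
$$\beta_{j+1}/\cos\phi_j'\ge-\langle v_j,u_{j+1}\rangle/\cos\phi_j .$$
Using (5) and (7), with $t=t_j$ and $\psi=\psi(t)$, we obtain
$$\psi^{10/9}p_{j+1}=(1-a_jt)p_j-8(a_j-1)t\,z_j,\qquad\psi^{10/9}z_{j+1}\le\frac{\psi^2}{1+m_jt}\,z_j. \tag{8}$$
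Let $I_j(M,N)$ denote the three inequalities
$$z_j\le\tfrac5{24},\qquad p_j+2z_j\le M,\qquad z_j-p_j\le N .$$

**Lemma 4.** *Suppose $I_j(M,N)$ holds with $0.9\le M\le\frac{17}{12}$ and $\frac98\le N\le2$. If step $j$ is short, then $I_{j+1}(M,N)$ holds. If it is long, then $I_{j+1}(0.82N+O(\tau),\,1.18)$ holds.*

*Proof.* Write $(p,z)=(p_j,z_j)$ and $\gamma=\psi^2/(1+5t/3)$. Define $(p',z')$ by
$$\psi^{10/9}p'=(1-\tfrac98t)p-tz,\qquad\psi^{10/9}z'=\gamma z .$$
We have $|p|\le2$. By (8) and Lemma 2(1), $p_{j+1}=p'$ and $z_{j+1}\le z'$ up to errors $O(\tau\min(t,1))$. It therefore suffices to bound $(p',z')$ with enough slack to absorb these errors.

*Short steps.* Let $\chi=t^2/(1-3t/4)$. Here $\psi\le1-t/2$, so
$$\psi-(1-t)=\frac{t^2/3}{\psi+1-t}\ge\frac\chi6 .$$
Bernoulli's inequality then gives
$$\psi^{10/9}\ge(1-\tfrac98t)+\tfrac t{72}+\tfrac5{27}\chi. \tag{9}$$
Put $E=\gamma-(1-\frac98t)=\frac{t(77t-61)}{24+40t}$. Then $2E\le t$. Also $E+t\le\chi$, because this inequality reduces to $511t^2-483t+148\ge0$, whose discriminant is negative. Consequently,
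$$\psi^{10/9}(p'+2z')=(1-\tfrac98t)(p+2z)+(2E-t)z\le(1-\tfrac98t)M,$$
$$\psi^{10/9}(z'-p')=(1-\tfrac98t)(z-p)+(E+t)z\le\bigl(1-\tfrac98t+\tfrac5{27}\chi\bigr)N,$$
where the last step uses $z\le\frac5{24}\le\frac5{27}N$. By (9) and $\psi\le1$, both bounds contract by the factor $1-t/72$. Finally, $z'\le z/(1+5t/3)$. Each inequality has slack of order $t$, which absorbs the error $O(\tau t)$.

*Long steps.* For $t>8/9$ we use three inequalities:
$$\gamma\le\tfrac45(t-\tfrac34),\qquad t-\tfrac34\le0.781\,\psi^{10/9},\qquad\tfrac98t-1\le0.82\,\psi^{10/9}. \tag{10}$$

- The first reduces to $9t\ge8$.
- For the second, write $\psi^2=\frac43(t-\frac34)^2+\frac14$. The ratio $(t-\frac34)/\psi^{10/9}$ is largest at $(t-\frac34)^2=\frac{27}{16}$, where it equals $\sqrt{27/16}\,(5/2)^{-5/9}<0.781$.
- The third follows from the second when $t\le2$. When $t\ge2$, it follows from $\psi^{10/9}\ge1.4t-1.27$. This holds because $\psi^{10/9}$ is convex and its tangent at $t=3$ lies above that line for $t\ge0$.

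By (10), $z'\le0.63z$ and
$$\psi^{10/9}(p'+2z')=(\tfrac98t-1)(z-p)+\bigl(2\gamma-\tfrac{17}8t+1\bigr)z\le0.82N\psi^{10/9}.$$
Lastly,
$$\psi^{10/9}(z'-p')\le(\tfrac98t-1)(\tfrac{17}{12}-2z)+(t+\gamma)z .$$
The right side is affine in $z$. At $z=0$ it is at most $1.162\,\psi^{10/9}$. At $z=\frac5{24}$ it is at most $\frac32(t-\frac34)\le1.172\,\psi^{10/9}$. ∎

### A.4 Proof of Theorem 1

Fix $k<l$, rescale so that $r_k=1$, and write $\rho=r_l$ and $S=S_{k,l}$. Since $\langle g_j,x_j\rangle=r_j^2$,
$$\Delta_{l,k}=\frac{2\rho^2+1}3-\langle g_k,x_l\rangle,\qquad\Delta_{k,l}=\frac{2+\rho^2}3-\langle g_l,x_k\rangle .$$
We will show that, for an absolute constant $c>0$,
$$\min(\Delta_{l,k},\Delta_{k,l})\ge c\min(S,1)^2(1+\rho^2). \tag{11}$$

We use two test vectors. By Lemma 2, the components of $g_k$ and $x_k$ along the current spare vector are $O(\tau)$. Removing these components gives test vectors
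$$y^{(1)}=g_k+O(\tau),\qquad y^{(2)}=-\tfrac32x_k+O(\tau).$$
By (7), their pairs $(p_k,z_k)$ are within $O(\tau)$ of $(1,\frac5{24})$ and $(-\frac32,\frac3{16})$, respectively. After shrinking by a factor $1-O(\tau)$, the vector $y^{(1)}$ satisfies $I_k(\frac{17}{12},1.18)$. The vector $y^{(2)}$ satisfies $I_k(\frac{17}{12},1.7)$.

**Case 1: some step between $k$ and $l$ is long.** Apply Lemma 4 to each step. From the first long step onward, $y^{(1)}$ satisfies $I(0.97,1.18)$, because $0.82\cdot1.18<0.97$. Likewise $y^{(2)}$ satisfies $I(\frac{17}{12},1.18)$, because $0.82\cdot1.7<\frac{17}{12}$. Using (7) for the second vector, and $\frac23\cdot\frac98\cdot1.18=0.885$, we get
$$\langle g_k,x_l\rangle\le0.97\rho^{10/9}+O(\tau)(1+\rho^2),\qquad\langle g_l,x_k\rangle\le0.885\rho^{10/9}+O(\tau)(1+\rho^2).$$
On the other hand,
$$\frac{2\rho^2+1}{3\rho^{10/9}}>0.973,\qquad\frac{2+\rho^2}{3\rho^{10/9}}>0.9,$$
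since these ratios are smallest at $\rho^2=5/8$ and $\rho^2=5/2$, respectively. Both gaps are therefore at least $c(1+\rho^2)$.

**Case 2: all steps are short.** The radii are now nonincreasing, and $0<c_i\le1$.

*The gap $\Delta_{l,k}$.* Consider $j$ with $k\le j\le l$ and $W=S_{k,j}\le1/3$. Expand $0=\langle u_j,e_j\rangle$ using (3), divide by $\prod_{k\le i<j}c_i$, and apply Lemma 3. This gives
$$\langle u_k,e_j\rangle\ge\tfrac1{\sqrt3}\sum_{k\le i<j}s_i\langle e_i,e_j\rangle\ge\tfrac1{\sqrt3}W(1-3W).$$
Hence $\langle g_k,e_j\rangle\ge(1+W)(1-3W)/\sqrt3$. By (6), $\langle g_k,u_j\rangle>0$, so (3) yields, for $j<l$,
$$\langle g_k,u_{j+1}\rangle\le\langle g_k,u_j\rangle-\tfrac{s_j}3(1+W)(1-3W).$$
The factor $(1+W)(1-3W)$ is decreasing, so the sum of these decrements is at least the corresponding integral. Up to and including the first index $j$ with $S_{k,j}>1/3$, we obtain
$$\langle g_k,u_j\rangle\le1-\tfrac13(V-V^2-V^3),\qquad V=\min(S_{k,j},\tfrac13). \tag{12}$$

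Suppose $S\le1/3$. Since $1/\psi(t_i)\le1+s_i$, we have $\rho\ge e^{-S}>1/\sqrt2$, and $2\rho+1/\rho$ is increasing on this range. Taylor's theorem gives
$$\frac{2\rho+1/\rho}3\ge\frac{2e^{-S}+e^S}3\ge1-\frac S3+\frac{S^2}2-\frac{S^3}{18}.$$
Together with (12), this gives $\Delta_{l,k}/\rho\ge\frac16S^2-\frac7{18}S^3\ge S^2/27$.

Suppose $S>1/3$. At the first index $j$ with $S_{k,j}>1/3$, inequality (12) gives $\langle g_k,u_j\rangle\le76/81$. For a short step we have $-O(\tau)\le1-a_it_i\le\psi(t_i)$, so (8) implies
$$\langle y^{(1)},u_{i+1}\rangle\le\max\bigl(\langle y^{(1)},u_i\rangle,\,O(\tau)\bigr).$$
Thus $\langle g_k,u_l\rangle\le\frac{76}{81}+O(\tau)\le0.94$. As $0.94<2\sqrt2/3$, we conclude that $\Delta_{l,k}\ge c(1+\rho^2)$.

*The gap $\Delta_{k,l}$.* If some $t_i>1/2$, then $\rho\le1/\sqrt3$, and
$$\Delta_{k,l}\ge\frac{2+\rho^2}3-\frac{2\rho}{\sqrt3}\ge\frac19 .$$
Otherwise, $\frac56t_ir_i\le r_i-r_{i+1}\le t_ir_i$ for every $i$. Telescoping and using $\langle g_l,g_i\rangle\le\frac43r_lr_i$, we get
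$$\Delta_{k,l}\ge\frac43\sum_{k\le i<l}t_ir_i\Bigl(r_i-r_l-\frac23t_ir_i\Bigr)\ge\frac4{15}\sum_{k\le i<l}(r_i-r_{i+1})(r_i-r_l)\ge\frac2{15}(1-\rho)^2 .$$
Since $s_i\le2t_i$, we have $\rho\le e^{-5S/12}$. This completes the proof of (11).

**Interpolation.** We have
$$\|x_l-x_k\|+\|g_l-g_k\|=O(1/\tau)\min(S,1)(1+\rho),$$
by Lemma 3 when $S\le1/3$ and by the triangle inequality otherwise. So (11) gives the hypothesis of Proposition 2, with $\delta$ a constant multiple of $\tau^2$.

Now add the triple $(0,0,0)$. Its two gaps with index $k$ are $\frac13r_k^2$ and $\frac23r_k^2$, while $\|x_k\|^2+\|g_k\|^2=\frac73r_k^2$. The hypothesis therefore still holds once $\delta\le1/7$. Proposition 2 gives the theorem with $\Lambda=3/\delta$. ∎

## B Lower Complexity Theory

### B.1 Proof of Lemma 1

Let $a=3/5$. For $z\notin(-\infty,0]$, we have the classical identity
$$\int_0^\infty\log(1+zs)\,s^{-1-a}\,ds=\frac{\pi z^a}{a\sin\pi a}.$$
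Take $z=-(1+\mathrm i/\sqrt3)$, whose argument is $-5\pi/6$. Then $z^a$ is purely imaginary, so taking real parts gives $\int_0^\infty\log\psi(s)\,s^{-1-a}ds=0$. Consequently, the function
$$H(t)=t^{-a}\bigl(\mathbb E\log\psi(tX)-\log(1+t)\bigr)=a\int_t^\infty\frac{\log\psi(s)}{s^{1+a}}\,ds-\frac{\log(1+t)}{t^a}$$
tends to $0$ both as $t\to0$ and as $t\to\infty$. Its derivative is $t^{-1-a}Q(t)$, where
$$Q(t)=a\log\frac{1+t}{\psi(t)}-\frac t{1+t},\qquad Q'(t)=\frac{3+27t-41t^2}{15(1+t)^2\psi(t)^2}.$$
We have $Q(0)=0$, and $Q$ first increases and then decreases to a negative limit. So $H$ first increases and then decreases, which gives $H\ge0$. ∎

### B.2 Proof of Theorem 2

Define $\hat X\in[1,K]$ by rounding $\log\min(X,K)$ down to a multiple of $K^{-3/5}$. It takes at most $1+K^{3/5}\log K$ values $\xi_j$, with probabilities $\pi_j>0$. Moreover,
$$\mathbb E\log(X/\hat X)\le K^{-3/5}+\mathbb E\bigl(\log(X/K)\bigr)_+=\tfrac83K^{-3/5}.$$
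The function $\log\psi(t)$ is $2$-Lipschitz in $\log t$, because $|\psi'|\le2/\sqrt3$ and $t/\psi\le\sqrt3$. By Lemma 1,
$$\mathbb E\log\psi(t\hat X)\ge\log(1+t)-6K^{-3/5}. \tag{13}$$

Let $\lambda_j=L\xi_j/(\Lambda K)$. For each $j$, run a copy of Algorithm 1 in its own block of coordinates. Scale its points by $D\sqrt{\pi_j}$, its gradients by $\lambda_jD\sqrt{\pi_j}$ and its values by $\lambda_jD^2\pi_j$.

Tell the rule that $x_*=0$ and $f_*=0$, and give it the constants $L$ and $L/(\Lambda^2K)$. At each step, report the sum of the values and the concatenation of the gradients. When the rule returns $\eta_k$, pass $t_k=\lambda_j\eta_k$ to copy $j$.

After $n$ steps, Theorem 1 supplies a function $h^{(j)}$ for each copy. The function
$$f(x)=\sum_j\lambda_jD^2\pi_j\,h^{(j)}\bigl(x^{(j)}/(D\sqrt{\pi_j})\bigr)$$
is $L$-smooth and $L/(\Lambda^2K)$-strongly convex, and it agrees with everything the rule was told. The rule is deterministic, so running it on $f$ reproduces the same steps. By Jensen's inequality,
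$$\frac{\|x_k\|^2}{D^2}=\mathbb E\prod_{i<k}\psi\Bigl(\frac{L\eta_i}{\Lambda K}\hat X\Bigr)^2\ge\exp\Bigl(2\sum_{i<k}\mathbb E\log\psi\Bigl(\frac{L\eta_i}{\Lambda K}\hat X\Bigr)\Bigr).$$
Now (13) gives (2). ∎

The construction uses nothing about the rule except the steps it returns. We may therefore run it alongside other blocks of coordinates, and (2) still holds within its own block.

### B.3 Proof of Corollary 1

For part 1, take $K=\kappa/\Lambda^2$ and $n\ge K^{3/5}\log(1/\varepsilon)$ in (2). For part 2, take $K=n^{5/3}$. Then $\|x_k-x_*\|\ge e^{-6}D$ for all $k\le n$, and strong convexity gives the claim.

For part 3, use the construction with $K=n^{5/3}$ and distance $D/\sqrt2$. Add one coordinate $z$, starting at $z_0=D/\sqrt2$, with objective $z^2/(4T)$, where $T=\sqrt2e^6R\Lambda K/L$.

If $\|x_n-x_*\|\le RD$, then (2) implies $\sum_{i<n}\eta_i\le T$. Hence $z_k=z_0\prod_{i<k}(1-\eta_i/(2T))\ge z_0/2$ for all $k\le n$. Every weighted average then has error at least $z_0^2/(16T)$. ∎

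### B.4 Proof of Theorem 3

Suppose $q>5/4$. Let $n$ be large, and give the rule $L=2$. For each $i=0,\dots,n$, include two blocks:

- the construction of Theorem 2 with smoothness $1$, $K=2^i$ and distance $1/(i+1)$;
- a coordinate $z_i$, starting at $1/(i+1)$, with objective $2^{-i}z_i^2/2$.

The sum $f$ has $D\le2$ and $f_*=0$, so $f(x_k)\le8Ak^{-q}$. Below, constants may depend on $A$ and $q$ but not on $n$. The symbol $\lesssim$ also hides powers of $\log(k+1)$.

Strong convexity of the $i$-th construction and (2) give
$$\sum_{j<k}\log\Bigl(1+\frac{\eta_j}{\Lambda2^i}\Bigr)\le6k\,2^{-3i/5}+O(i+1). \tag{14}$$
Let $T_k=1+\sum_{j<k}\eta_j$. Taking $2^i\asymp k^{5/3}$ shows that $T_k\le(k+1)^{O(1)}$. Every index $i$ used below is therefore $O(\log(k+1))$, and is available when $n$ is large.

Choose $i$ with $2T_k\le2^i<4T_k$. Up to time $k$, the coordinate $z_i$ is nonincreasing and keeps at least half of its initial value. The guarantee at time $k$ therefore gives
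$$T_k\gtrsim k^q. \tag{15}$$

For $k<n$, now add $\frac12(z_{i,k}-z_i)_+^2$ to $f$, where $z_{i,k}$ is the value of $z_i$ at time $k$. The new function is convex and $2$-smooth, and still has $D\le2$. It gives the same answers at $x_0,\dots,x_k$, so the rule takes the same step $\eta_k$. Its error at $x_{k+1}$ is at least $\frac12z_{i,k}^2(\eta_k^24^{-i}-2^{-i})$. The guarantee for this function, together with (15), gives
$$\eta_k\lesssim T_k\,k^{-q/2}.$$

For $2k\le n$, all steps with $k\le j<2k$ thus satisfy $\eta_j\lesssim U$, where $U=T_{2k}k^{-q/2}\gtrsim1$. Applying (14) at time $2k$ with $2^i\asymp\max(U,1)$ gives $T_{2k}-T_k\lesssim kU^{2/5}+U$. By (15),
$$\frac{T_{2k}-T_k}{T_{2k}}\lesssim k^{1-q/5}\,T_{2k}^{-3/5}+k^{-q/2}\lesssim k^{1-4q/5}+k^{-q/2}.$$
Both exponents are negative. So there is a $k_1$, independent of $n$, such that $T_{2k}\le2T_k$ whenever $k_1\le k\le n/2$. For $n=2^mk_1$ this gives $T_n=O(n)$, which contradicts (15) as $m\to\infty$. ∎
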